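\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\smat}[1]{\big[\begin{smallmatrix}#1\end{smallmatrix}\big]}

\title{A Direct Proof of the Data-Based Certificate for Robust Feedback Rectification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust feedback rectification asks for one basis in which all closed-loop modes of a switched linear system stay close to prescribed matrices, whichever models generated the measurements. For disturbances bounded in the spectral norm and state data of full row rank, Gernandt, Schmitz, Honecker, and Worthmann characterized its solvability by one matrix inequality per mode. In this note, we give a short, self-contained proof of their theorem under the same assumptions. The key observation is that the certificate is already a pencil of two quadratic forms, of which one describes the data and the other the error bound. The parametrization of the disturbances and all Schur complements can therefore be dropped. What remains is elementary linear algebra, one Cauchy--Schwarz inequality, and one root of a scalar quadratic equation. The proof also gives a formula for the multiplier in the certificate.
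\end{abstract}

\section{Introduction}

A switched linear system can be unstable although each of its modes is stable~\cite{Liberzon}. Feedback rectification~\cite{Honecker} excludes this by assigning stable poles together with eigenvectors that do not depend on the mode. Within the informativity framework~\cite{Informativity}, such gains were obtained from exact data in~\cite{Schmitz} and, up to a prescribed error, from disturbed data in~\cite{GSHW}. The main result of the latter paper, \cite[Theorem~6]{GSHW}, is a necessary and sufficient certificate that remains valid if the stacked input-state data are rank deficient.

The only proof of this result known to us is the original one. It first parametrizes all compatible disturbances by contractions, using the square root of a possibly singular data matrix $\Omega_q$ and the pseudoinverse of that root \cite[Lemma~3]{GSHW}. This turns informativity into a norm bound over a matrix ball \cite[Proposition~4]{GSHW}. The $S$-lemma is then quoted to obtain an auxiliary matrix inequality, which three Schur complements and an inversion of the multiplier convert into the certificate \cite[Lemma~5]{GSHW}. Parts of this chain could be delegated to a matrix $S$-lemma~\cite{MatrixS,QMI} or to the nonstrict Petersen lemma \cite[Fact~2]{Bisoffi}, but the work then lies in the proofs of those results. A recent direct proof of Petersen's lemma \cite[Lemma~B.10]{Lee} concerns strict inequalities, whereas the certificate is nonstrict.

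We bypass this chain by testing the unknown residual matrix $D$ from the left. In~\cite{GSHW}, the uncertainty acts on a vector from the right, and the images fill a possibly degenerate ellipsoid that is described through $\Omega_q^{1/2}$. In contrast, the vectors $D^\top y$ fill a Euclidean ball whose squared radius is a quadratic form in $y$. Thus the data are described by one scalar inequality $g\ge0$, whatever the rank of $\Omega_q$. In the same variables, the error bound reads $f\ge0$, and the certificate is exactly the matrix of the quadratic form $f-tg$. Nothing has to be factorized beforehand or transformed afterwards.

Our contribution is this shorter route; the tools along it are known and are all proved below. The argument that restricts the gains to the range of the data is the one from \cite[Theorem~9]{Schmitz} and \cite[Proposition~4]{GSHW}. Describing the compatible systems in transposed form, and passing from vector to matrix solutions of a quadratic inequality, are ideas from~\cite{MatrixS,QMI}. Our rank-one construction for this passage is a weighted version of the one in \cite[Lemma~5]{GSHW}. The existence of $t$ is the homogeneous $S$-lemma for an indefinite constraint, see~\cite{PolikTerlaky}. We obtain it in a few lines by combining the extremal choice of the multiplier due to Kre\u{\i}n and \v{S}mul'jan, see~\cite{KreinSmuljan}, with the two-vector rotation used by Sturm and Zhang~\cite{SturmZhang}.

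The setting is recalled in Section~\ref{sec:problem}. The forms $f$ and $g$ are derived in Section~\ref{sec:cone}, and the certificate follows in Section~\ref{sec:certificate}.

\noindent\textbf{Notation}.
All matrices are real. We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $M^\dagger$ for the pseudoinverse of $M$, and $S\preceq S'$ if $S'-S$ is symmetric positive semidefinite. A quadratic form is called indefinite if it takes both positive and negative values.

\section{Problem formulation}\label{sec:problem}
Here we collect the definitions and standing assumptions of~\cite{GSHW}.

\subsection{Measurements and compatible systems}
Consider $x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k$ with $x_k\in\R^n$, $u_k\in\R^m$, and $\sigma(k)\in\Q:=\{1,\ldots,Q\}$. Of mode $q$, we only know data matrices $X_q,X_q^+\in\R^{n\times T_q}$ and $U_q\in\R^{m\times T_q}$ and a bound $\delta_q\ge0$ such that the true pair $(A_q,B_q)$ lies in
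\[
 \Sigma_q:=\{(A,B)\in\R^{n\times n}\times\R^{n\times m}:\norm{X_q^+-AX_q-BU_q}\le\delta_q\}.
\]
In particular, $\Sigma_q\neq\emptyset$. Put $Z_q:=\smat{X_q\\U_q}$ and $r_q:=\rank Z_q$, and let the columns of $K_q\in\R^{T_q\times r_q}$ be an orthonormal basis of $\im Z_q^\top$. Then $Z_q=Z_qK_qK_q^\top$, so that $Z_qK_q$ has the same image as $Z_q$ and has full column rank. Finally, let
\[
 \Pi_q:=K_qK_q^\top,\qquad
 \Omega_q:=\delta_q^2I_n-X_q^+(I_{T_q}-\Pi_q)(X_q^+)^\top .
\]

\subsection{Target matrices and rectification error}
Each mode is assigned a target $\Lambda_q\in\R^{n\times n}$ and a tolerance $\varepsilon_q\ge0$. In~\cite{GSHW}, $\Lambda_q$ is the real block-diagonal matrix of the desired poles. This structure plays no role below, so we allow any $\Lambda_q$.

\begin{definition}[Informativity~\cite{GSHW}]\label{def:informative}
We call the data \emph{informative for approximate $(\varepsilon_q)_{q\in\Q}$-feedback rectification with poles $(\Lambda_q)_{q\in\Q}$} if a nonsingular $V\in\R^{n\times n}$ and gains $F_q\in\R^{m\times n}$ can be chosen such that, in every mode $q$,
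\begin{equation}\label{eq:bound}
 \norm{V^{-1}(A+BF_q)V-\Lambda_q}\le\varepsilon_q
 \qquad\text{for all }(A,B)\in\Sigma_q .
\end{equation}
\end{definition}

\section{Data and error bound as two quadratic forms}\label{sec:cone}
This section rewrites \eqref{eq:bound} as an implication between two scalar inequalities. We fix a mode and a nonsingular $V$, omit the index $q$, and set
\[
 D(A,B):=V^{-1}(X^+-AX-BU)K\in\R^{n\times r},\qquad
 \Theta:=V^{-1}\Omega V^{-\top}.
\]

\begin{lemma}[Residuals seen from the left]\label{lem:ball}
We have $\Theta\succeq0$ and, for every $y\in\R^n$,
\[
 \{-D(A,B)^\top y:(A,B)\in\Sigma\}
 =\{w\in\R^r:\norm{w}^2\le y^\top\Theta y\}.
\]
\end{lemma}
\begin{proof}
For any pair $(A,B)$, the residual $W:=X^+-AX-BU$ satisfies $W(I_T-\Pi)=X^+(I_T-\Pi)$. Splitting $WW^\top$ along $\Pi$ gives $\delta^2I_n-WW^\top=\Omega-(WK)(WK)^\top$, and hence
\begin{equation}\label{eq:compatible}
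 (A,B)\in\Sigma\quad\Longleftrightarrow\quad D(A,B)D(A,B)^\top\preceq\Theta .
\end{equation}
This proves the inclusion ``$\subset$'' and, since $\Sigma\ne\emptyset$, also $\Theta\succeq0$.

Now let $\norm{w}^2\le\gamma:=y^\top\Theta y$. We look for a matrix $D$ with $-D^\top y=w$ and $DD^\top\preceq\Theta$. If $\gamma=0$, then $w=0$ and we take $D=0$. Otherwise, we take $D:=-\gamma^{-1}\Theta yw^\top$. Then $-D^\top y=w$, and the Cauchy--Schwarz inequality for $\Theta$ yields
\[
 \norm{D^\top v}^2=\frac{\norm{w}^2(y^\top\Theta v)^2}{\gamma^2}\le v^\top\Theta v
 \qquad\text{for all }v\in\R^n .
\]
As $ZK$ has full column rank, the equation $[A\ B]ZK=X^+K-VD$ has a solution. It satisfies $D(A,B)=D$ and lies in $\Sigma$ by \eqref{eq:compatible}.
\end{proof}

Given $H\in\R^{r\times n}$, put $N:=V^{-1}X^+KH-\Lambda$ and define, for $z=(x,y,w)\in\R^n\times\R^n\times\R^r$,
\begin{equation}\label{eq:forms}
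 f(z):=\varepsilon^2\norm{x}^2+\norm{y}^2+2y^\top Nx+2w^\top Hx,
 \qquad
 g(z):=y^\top\Theta y-\norm{w}^2 .
\end{equation}

\begin{proposition}[Admissible gains]\label{prop:gains}
A gain $F$ satisfies \eqref{eq:bound} if and only if $F=UKHV^{-1}$ for a solution $H$ of $XKH=V$ such that
\begin{equation}\label{eq:implication}
 f(z)\ge0\quad\text{whenever}\quad g(z)\ge0 .
\end{equation}
\end{proposition}
\begin{proof}
The two equations for $H$ say that $ZKH=\smat{V\\FV}$. Suppose that \eqref{eq:bound} holds and that $\ell^\top Z=0$. For every $c\in\R^n$, adding $Vc\ell^\top$ to a compatible $[A\ B]$ preserves compatibility and changes the matrix in \eqref{eq:bound} by $c\ell^\top\smat{V\\FV}$. This stays bounded in $c$ only if $\ell^\top\smat{V\\FV}=0$. Hence the columns of $\smat{V\\FV}$ lie in $\im Z=\im ZK$, and $H$ exists.

It remains to show that \eqref{eq:bound} and \eqref{eq:implication} are equivalent when $ZKH=\smat{V\\FV}$. In this case,
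\[
 E:=V^{-1}(A+BF)V-\Lambda=V^{-1}[A\ B]ZKH-\Lambda=N-D(A,B)H,
\]
and therefore
\begin{equation}\label{eq:square}
 f\big(x,y,-D(A,B)^\top y\big)=\varepsilon^2\norm{x}^2-\norm{Ex}^2+\norm{y+Ex}^2 .
\end{equation}
The right-hand side is nonnegative for all $x,y$ exactly if $\norm{E}\le\varepsilon$. By Lemma~\ref{lem:ball}, the arguments on the left-hand side, for $x,y\in\R^n$ and $(A,B)\in\Sigma$, are exactly the points with $g(z)\ge0$.
\end{proof}

\section{The matrix inequality for robust feedback rectifiability}\label{sec:certificate}
This section passes from \eqref{eq:implication} to the certificate of~\cite{GSHW}, which is formulated with
\[
 \mathcal M_q(a,N,V,H,t):=
 \begin{bmatrix}
 aI_n&N^\top&H^\top\\
 N&I_n-tV^{-1}\Omega_qV^{-\top}&0\\
 H&0&tI_{r_q}
 \end{bmatrix}.
\]
A comparison with \eqref{eq:forms} shows that
\begin{equation}\label{eq:pencil}
 z^\top\mathcal M_q(\varepsilon_q^2,N,V,H,t)\,z=f(z)-t\,g(z).
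\end{equation}
Thus only the number $t$ has to be found.

\begin{lemma}[Choice of the multiplier]\label{lem:multiplier}
Let $f$ and $g$ be real quadratic forms that satisfy \eqref{eq:implication}, and let $g$ be indefinite. Then $f-tg\ge0$ everywhere for $t:=\inf\{f(u):g(u)=1\}\in[0,\infty)$.
\end{lemma}
\begin{proof}
Let $g(u)=1$ and $g(v)=-1$. The polynomial $s\mapsto g(u+sv)$ has the form $1+bs-s^2$, so it has a real root $s$. Every quadratic form $h$ satisfies
\[
 h(u+sv)+h(su-v)=(1+s^2)\big(h(u)+h(v)\big).
\]
For $h=g$, this shows that $g(su-v)=0$ as well. For $h=f$, it then gives $f(u)+f(v)\ge0$ by \eqref{eq:implication}. Taking the infimum over $u$, we find $f-tg\ge0$ on $\{g=-1\}$. The same holds on $\{g=1\}$ by the definition of $t$ and on $\{g=0\}$ by \eqref{eq:implication}, hence everywhere by scaling.
\end{proof}

We can now prove \cite[Theorem~6]{GSHW}.

\begin{theorem}[Certificate of Gernandt, Schmitz, Honecker, and Worthmann]\label{thm:main}
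In the setting of Section~\ref{sec:problem}, suppose that every $X_q$ has rank $n$, and let the columns of $L_q\in\R^{r_q\times(r_q-n)}$ span $\ker(X_qK_q)$. The data are informative in the sense of Definition~\ref{def:informative} if and only if there are a nonsingular $V\in\R^{n\times n}$ and matrices $Y_q\in\R^{(r_q-n)\times n}$ for which
\[
 H_q:=(X_qK_q)^\dagger V+L_qY_q,\qquad R_q:=X_q^+K_qH_q-V\Lambda_q
\]
satisfy, in every mode $q\in\Q$,
\begin{align}
 \mathcal M_q(\varepsilon_q^2,V^{-1}R_q,V,H_q,t_q)&\succeq0\quad\text{for some }t_q>0
 &&\text{if }\Omega_q\ne0,\label{eq:test}\\
 \begin{bmatrix}\varepsilon_q^2I_n&R_q^\top\\R_q&VV^\top\end{bmatrix}&\succeq0
 &&\text{if }\Omega_q=0.\label{eq:testzero}
\end{align}
In that case, \eqref{eq:bound} is achieved by $F_q=U_qK_qH_qV^{-1}$.
\end{theorem}
\begin{proof}
Fix a nonsingular $V$ and a mode, and omit the index. Since $X=XKK^\top$ has rank $n$, so has $XK$. As $Y$ varies, $H$ therefore runs through all solutions of $XKH=V$. Moreover, $V^{-1}R=N$. By Proposition~\ref{prop:gains}, it suffices to show that \eqref{eq:implication} is equivalent to \eqref{eq:test} if $\Omega\neq0$ and to \eqref{eq:testzero} if $\Omega=0$.

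Let $\Omega=0$. Then $g(z)\ge0$ means $w=0$, and $(x,\eta)\mapsto f(x,V^\top\eta,0)$ is the quadratic form of the matrix in \eqref{eq:testzero}. This settles the case.

Let $\Omega\ne0$. By \eqref{eq:pencil}, \eqref{eq:test} implies \eqref{eq:implication}. Conversely, assume \eqref{eq:implication}. The form $g$ is indefinite because $0\ne\Theta\succeq0$ and $r\ge n\ge1$. Lemma~\ref{lem:multiplier} and \eqref{eq:pencil} give $\mathcal M(\varepsilon^2,N,V,H,t)\succeq0$ with $t\ge0$. If $t$ were zero, the last diagonal block would vanish and force $H=0$, which contradicts $XKH=V$.
\end{proof}

\begin{remark}[The multiplier]\label{rem:multiplier}
Let $\Omega\neq0$ and let \eqref{eq:test} hold. Evaluating \eqref{eq:pencil} on $\{g=1\}$ shows that the number in Lemma~\ref{lem:multiplier} is the largest feasible multiplier for the given $V$ and $H$. If the tolerance is attained, it is the only one, and it can be read off from a worst-case system. Indeed, suppose that $\norm{Ex}=\varepsilon\norm{x}$ for some $(A,B)\in\Sigma$ and $x\ne0$, and put $w:=D(A,B)^\top Ex$ and $z:=(x,-Ex,w)$. Then $f(z)=0$ by \eqref{eq:square} and $g(z)\ge0$ by Lemma~\ref{lem:ball}. For every feasible $t$, this gives $z^\top\mathcal Mz\le0$ and hence $\mathcal Mz=0$. The last block row reads $Hx+tw=0$, and $Hx\neq0$ because $XKH=V$. Consequently, $w\neq0$ and $t=\norm{Hx}/\norm{w}$.
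\end{remark}

\section{Conclusion}
We reproved the rectifiability certificate of~\cite{GSHW} under its original assumptions, which admit rank-deficient $Z_q$, singular $\Omega_q$, and zero tolerances. The part of the certificate that carries the multiplier describes the compatible systems, and the remaining part is the error bound with a completed square. Reading it in this way removes the need for a matrix square root, a disturbance parametrization, and Schur complements.

\end{document}
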